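# Monotonic Transformation Invariant Multi-task Learning Needs a Veto

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-task learning (MTL) update is invariant to monotonic loss transformations if it combines normalized gradients with weights that depend only on their angles and on the distances to the task optima. The Direction-based Bargaining Solution (DiBS) and its adaptation DiBS-MTL are rules of this kind. We ask which such rules can be guaranteed to reach Pareto stationary points. For positive, locally Lipschitz weights, we prove that the guarantee requires a *veto*: once the task optima are placed, there must be a task that the rule never moves uphill. Every rule that violates this condition, however slightly, has an attracting limit cycle away from the Pareto set on some smooth, strongly convex problem. The condition is also sufficient, even for nonconvex losses, when there are two tasks or when the rule is symmetric and ignores distances. In general it describes exactly the closure of the set of convergent rules. As a consequence, a convergent invariant rule can select an outcome independent of the initialization only by selecting the optimum of a single task.

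## 1 Introduction

The losses in an MTL problem rarely share a scale, and replacing one of them by an increasing function of itself leaves that task's preferences unchanged. Murthy et al. (2025) therefore argue that training should be invariant to such replacements. They build on DiBS (Gupta et al., 2025), which weights each normalized gradient by the distance to the corresponding task's optimum.

They also ask for balance. Their Appendix C considers the losses $x^2+(y-1)^2$ and $x^2+(y+1)^2$. It faults the invariant method IMTL-G (Liu et al., 2021) for accepting the lopsided Pareto point $(0,0.9)$, from which DiBS moves on to $(0,0)$. Such a move raises one loss in order to lower another.

Linear scalarization makes these trades safely, because a fixed exchange rate between the losses gives it a quantity that always decreases. An invariant rule has no exchange rate. This raises two questions about the whole family of rules to which DiBS belongs.

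1. *Which invariant rules converge, and does convexity of the losses admit more of them?*

   **Contribution 1.** We show that a rule cannot converge on all strongly convex problems unless it gives some task a veto. Otherwise we construct smooth, strongly convex losses on which it has an attracting cycle (Theorem 1). The only freedom needed is that each task be moved uphill in one situation, by any amount.

   **Contribution 2.** We turn this into a characterization (Theorem 3). It is exact for two tasks and for symmetric distance-free rules, and exact up to closure in general. It is the same for strongly convex losses as for arbitrary continuously differentiable ones.

2. *Can a convergent invariant rule select a balanced solution?*

   **Contribution 3.** We show that if such a rule leads all initializations to one point, that point is optimal for a single task (Corollary 1). In particular, no admissible choice of weights achieves the balancing behavior above together with a convergence guarantee. Our criterion also decides the convergence of DiBS and DiBS-MTL for every number of tasks (Corollary 2).

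## 2 On related convergence results and invariant update rules

### 2.1 Related literature

Many multi-objective methods use *non-conflicting* directions, along which no loss increases to first order (Fliege & Svaiter, 2000; Navon et al., 2022; Quinton & Rey, 2024). The closest positive result is that of Hu et al. (2026). They prove, with rates, that non-conflicting directions in the convex hull of the gradients suffice for Pareto stationarity. This condition is not necessary in general, as linear scalarization shows. Our Theorem 2 is a routine descent argument of the same kind. The new part of our work is necessity under invariance.

On the negative side, Boudou et al. (2026) show that only positively affine aggregation always turns gradients of convex functions into a monotone operator. Their result does not separate convergent from nonconvergent rules, since many nonaffine rules converge. Letcher (2021) proves an impossibility of global convergence for nonconvex games in which players control separate parameters. We know of no earlier characterization of convergence for the rules studied here.

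The form of our answer comes from social choice. There, transitivity leads to dictators (Arrow, 1951), even on economic domains with local information (Fleurbaey et al., 2005). Acyclicity leads to vetoes under further axioms (Mas-Colell & Sonnenschein, 1972), and voting rules without veto players admit local cycles in high dimension (Schofield, 1978, 1984). Those cycles may be assembled from any socially approved moves. Ours must follow the single direction that the rule prescribes, and must attract nearby trajectories.

Our proof borrows several techniques. Recovering a convex loss from its gradient directions is the revealed preference problem of Afriat (1967), and convexification by a steep increasing transformation goes back to Fenchel (1953). Convex interpolation has been used to build counterexamples in optimization by Bolte & Pauwels (2022) and Goujaud et al. (2023). We use the extension theorem of Azagra et al. (2018). Correcting inner products with a small, fast oscillation is an idea of Nash (1954).

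### 2.2 Preliminaries on invariant rules

Fix $N\ge2$ tasks. A *game* consists of continuously differentiable losses $\ell^i:\mathbb R^n\to\mathbb R$, $i\in[N]$, in any dimension $n$, together with a local minimizer $x^{*,i}$ of each loss, called its *preferred state*. The game is *strongly convex* if every loss is strongly convex and has a Lipschitz gradient. A point is *Pareto stationary* if $0$ lies in the convex hull of the gradients there.

Where no gradient vanishes, put
$$u_i=\frac{\nabla\ell^i(x)}{\|\nabla\ell^i(x)\|},\qquad G_{ij}=\langle u_i,u_j\rangle,\qquad d_i=\|x-x^{*,i}\|.$$
We call a tuple $u=(u_1,\dots,u_N)$ of unit vectors a *profile*. It is *stationary* if $0$ lies in its convex hull.

**Definition 1 (Invariant rule).** A *rule* assigns weights $w(G,d)\in\mathbb R^N$ to each Gram matrix $G$ of a profile and each $d\in(0,\infty)^N$. Its iterates are
$$x_{k+1}=x_k-\alpha_kh(x_k),\qquad h=\sum_iw_i(G,d)\,u_i,$$
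and they stop if a gradient vanishes. Its *flow* is $\dot x=-h(x)$. The rule is *symmetric* if permuting the tasks permutes the weights, and *distance-free* if $w$ does not depend on $d$.

**Remark 1 (Scope of the definition).** An increasing transformation can set a loss's value and gradient norm at a point arbitrarily, so the profile is all the first-order information that survives. Independence of the choice of orthonormal coordinates reduces the profile to $G$. The distances are the additional invariant information used by DiBS, which is the rule $w=d$.

We adopt the notion of convergence in Theorem 1 of Murthy et al. (2025). Positive step sizes are *Robbins–Monro* if $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

**Definition 2 (Convergence).** A rule *converges on a game* if every bounded infinite sequence of its iterates with Robbins–Monro steps has a subsequence converging to a Pareto stationary point.

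## 3 Which invariant rules converge?

Every rule in this paper is required to satisfy the following assumption.

**Assumption 1.** The weights are continuous and nonnegative. On non-stationary profiles they are strictly positive, and locally Lipschitz as functions of $(u,d)$.

The assumption holds for DiBS and DiBS-MTL. Write
$$c(G,d)=G\,w(G,d),\qquad\text{so that}\qquad c_i=\langle u_i,h\rangle .$$
The flow moves task $i$ uphill exactly when $c_i<0$, and the rule is non-conflicting if $c\ge0$ everywhere.

An *arrangement* is a tuple $A=(a_1,\dots,a_N)$ of points in $\mathbb R^N$. Its set of distance vectors is
$$\mathcal D(A)=\big\{(\|p-a_j\|)_{j\in[N]}:\ p\in\mathbb R^N\setminus\{a_1,\dots,a_N\}\big\}.$$
The preferred states of any game are congruent to some arrangement $A$. Every distance vector in that game lies in $\mathcal D(A)$, because the affine hull of $A$ has a normal direction in $\mathbb R^N$.

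**Definition 3 (Veto).** Task $i$ has a *veto at $A$* if $c_i(G,d)\ge0$ for all $G$ and all $d\in\mathcal D(A)$. A rule has the *veto property* if at every arrangement some task has a veto.

Our main result follows. Its proof is in Appendix A.

**Theorem 1.** *Suppose a rule lacks the veto property. Then there are a strongly convex game, a smooth closed curve $\Gamma$, a compact neighborhood $\mathcal T$ of $\Gamma$, and $\bar\alpha>0$ with the following properties.*

1. *The set $\mathcal T$ contains no Pareto stationary point, and iterates started in $\mathcal T$ with steps at most $\bar\alpha$ never leave it.*
2. *The curve $\Gamma$ is an exponentially attracting periodic orbit of the flow. If the steps in part 1 are Robbins–Monro, then $\operatorname{dist}(x_k,\Gamma)\to0$.*
3. *Part 1 persists under sufficiently small changes of the preferred states and of the gradients on $\mathcal T$. In particular, it holds for a strongly convex game with $C^\infty$ losses.*

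The intuition is that a task can lose, in one slight uphill move, everything it gained elsewhere. Its gradient may be very large during that move, and the rule cannot see this. The difficulty is to make the tasks take turns in this way while every loss stays convex.

The next result is a converse that needs no convexity. It is proved in Appendix B, together with Theorem 3.

**Theorem 2.** *Consider a game with arrangement $A$, and let $V$ be the set of tasks with a veto at $A$. The rule converges on this game if either*

1. *$|V|\ge N-1$, or*
2. *$\sum_{i\in V}c_i(G,d)>0$ for all non-stationary profiles and all $d\in\mathcal D(A)$.*

**Theorem 3.** *Let $\mathcal C$ be the set of rules that converge on all games, and let $\mathcal C_{\rm sc}$ be the set of rules that converge on all strongly convex games.*

1. *If $N=2$, then $\mathcal C$ and $\mathcal C_{\rm sc}$ both equal the set of rules with the veto property.*
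2. *For every $N$, a symmetric distance-free rule lies in $\mathcal C$ if and only if it lies in $\mathcal C_{\rm sc}$, if and only if it is non-conflicting.*
3. *For every $N$, a rule is a pointwise limit of rules in $\mathcal C$ if and only if it is a pointwise limit of rules in $\mathcal C_{\rm sc}$, if and only if it has the veto property.*

> **Takeaway from Section 3.** An invariant rule with a convergence guarantee must protect at least one task from every trade. Assuming strongly convex losses does not relax this requirement.

## 4 Can a convergent rule select a balanced solution?

### 4.1 What does the veto cost?

The corollaries in this section are proved in Appendix C.

**Corollary 1.** *Let the rule lie in $\mathcal C_{\rm sc}$, and consider any game.*

1. *There is a task whose loss is nonincreasing along every solution of the flow.*
2. *If solutions from a dense set of initial points converge to one point $x^\dagger$, then $x^\dagger$ is a global minimizer of that task's loss.*
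3. *Suppose the rule is symmetric, and either it is distance-free or the preferred states are pairwise equidistant, as they always are for $N=2$. Then $h(x)=0$ wherever the gradients are nonzero and $\sum_i\beta_i\nabla\ell^i(x)=0$ with all $\beta_i>0$.*

Consider again the two quadratics from Section 1. Moving from $(0,0.9)$ to the origin raises the first loss, and moving from $(0,-0.9)$ raises the second. By Theorem 1, any rule whose flow makes both moves has an attracting cycle on some other strongly convex game. By part 3 of the corollary, every symmetric rule in $\mathcal C_{\rm sc}$ stands still at $(0,0.9)$. The behavior criticized in IMTL-G is therefore forced by symmetry, invariance and convergence.

Invariance is essential here. Gradient flow on $\sum_i\ell^i$ is symmetric, and on a strongly convex game it reaches the same compromise from every initial point.

### 4.2 What happens to DiBS and DiBS-MTL?

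The $T$-step DiBS-MTL update with radius $\epsilon>0$ and inner step $\gamma>0$ is $h=-\Delta_T$, where
$$\Delta_0=0,\qquad \Delta_{t+1}=\Delta_t-\gamma\sum_i\|\Delta_t+\epsilon u_i\|\,u_i .$$
For $T=1$ it is a multiple of $\sum_iu_i$. We take $\gamma\le1/N$, which follows from the condition $\gamma<\epsilon/N$ of Murthy et al. (2025) whenever $\epsilon\le1$.

**Corollary 2.** *For every $T\ge1$, $T$-step DiBS-MTL converges on all games when $N=2$. The conclusions of Theorem 1 hold for each of the following rules:*

1. *$T$-step DiBS-MTL, for every $T\ge1$ and $N\ge3$;*
2. *any symmetric, distance-free, non-conflicting update plus $\eta\sum_iu_i$, for every $\eta>0$ and $N\ge3$;*
3. *DiBS, for every $N\ge2$.*

Part 3 contradicts Theorem 1 of Murthy et al. (2025) and part 4 of Theorem 1 of Gupta et al. (2025). Case 1 in the proof of the former assumes that one constant bounds the number of steps in all excursions from a cluster point. With vanishing steps, successive laps of $\Gamma$ take unboundedly many steps. These worst-case statements do not bear on the empirical results of either paper.

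> **Takeaway from Section 4.** Within Assumption 1, changing the weights cannot give DiBS a convergence guarantee while preserving its ability to return to a balanced point from both sides.

## 5 Conclusion

We studied rules that weight normalized gradients using their angles and the distances to the task optima. Their convergence is governed by whether some task has a veto, and this makes a convergence guarantee incompatible with a compromise that is independent of the initialization.

Our results have three limits. The dimension and condition number in Theorem 1 depend on the rule, and we do not estimate them. For general rules with $N\ge3$, we do not decide the boundary case in which at least two tasks lack a veto and all veto holders can be indifferent at a non-stationary profile. Finally, we do not cover weights that vanish or are negative on non-stationary profiles, or methods that use memory, curvature, or the directions to the task optima. Such methods are the natural place to look for one that is invariant, convergent and balanced.

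## A Proof of Theorem 1

**Proof sketch.** We draw a polygon through $N$ places, one where each task can be moved uphill. We assign loss values along it so that the motion always approaches every point that all tasks weakly prefer. This lets us split the velocity among the tasks compatibly with convexity, although the angles between the pieces are wrong. A small, fast oscillation makes the normal components of the pieces negligible, and unused coordinates then restore the required angles exactly. Finally, we interpolate strongly convex losses and add transverse curvature where the tasks nearly agree, which makes the cycle attract.

We use one external result.

**Extension theorem** (Azagra et al., 2018, Theorem 2.4). *Let $K\subset\mathbb R^n$, $\phi:K\to\mathbb R$, $\xi:K\to\mathbb R^n$ and $H>0$ satisfy*
$$\phi(q)-\phi(p)-\langle\xi(p),q-p\rangle\ge\tfrac1{2H}\|\xi(q)-\xi(p)\|^2\qquad(p,q\in K).$$
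*Then some convex function on $\mathbb R^n$ with $H$-Lipschitz gradient has values $\phi$ and gradients $\xi$ on $K$.*

Throughout, $\mathbb T=\mathbb R/2\pi\mathbb Z$, arcs are traversed forward, and task indices are cyclic.

### A.1 A loop of profiles

Let $A=(a_j)$ be an arrangement at which no task has a veto. For each $i$ there are a Gram matrix $G^i$ and a point $p_i\in\mathbb R^N$ at which $c_i<0$. By continuity, we may take the $G^i$ positive definite and the $p_i$ distinct. Put
$$d^\delta_j(p)=\big(\|p-a_j\|^2+2\delta^2\big)^{1/2}.$$
Fix $\delta,\rho>0$ so small that $\|p_i-p_{i+1}\|>2\rho$, and $c_i(G^i,d^\delta(p))<0$ whenever $\|p-p_i\|\le\rho$.

Let $y:\mathbb T\to\mathbb R^N$ be a smooth curve with $\dot y\neq0$ that runs once around the polygon $p_1p_2\cdots p_Np_1$, with each corner replaced by a smooth turn within distance $\rho/4$ of its vertex. Self-intersections are allowed, and for $N=2$ the polygon is a segment traversed twice. We mark three kinds of closed arcs in $\mathbb T$.

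- The *stay* $I_i$ starts when the incoming edge is at distance $\rho$ from $p_i$, and ends when the outgoing edge is at distance $\rho$ from $p_i$.
- The *reset* $R_i=[t_i,t_i']\subset\operatorname{int}I_i$ is the part of the outgoing edge at distance between $\rho/4$ and $\rho/2$ from $p_i$.
- The arc $H_i$ is any nondegenerate arc strictly between $I_i$ and $I_{i+1}$.

Set $d(t)=d^\delta(y(t))$. Profiles with $\max_{i,j}\|u_i-u_j\|\le1$ are non-stationary. By Assumption 1 and compactness, there are $m_0,L_0>0$ such that
$$\sum_iw_i\ge m_0,\qquad \|w(u,d)-w(u',d')\|_1\le L_0\big(\max_i\|u_i-u_i'\|+\|d-d'\|\big)\tag{1}$$
for all such profiles and all distance vectors in a neighborhood of $d(\mathbb T)$. These constants do not depend on the dimension, since two profiles span at most $2N$ dimensions. Let
$$\sigma=\min\{1/2,\ m_0/(16L_0)\},$$
and let $G^0$ have unit diagonal and off-diagonal entries $1-\sigma^2/2$. It is positive definite, and its profiles satisfy $\|u_i-u_j\|=\sigma$ for $i\ne j$.

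Positive definite matrices with unit diagonal form a convex set. Choose a smooth loop $G(t)$ in this set that equals $G^i$ on $I_i$ and $G^0$ on every $H_i$. Let $b(t)$ be the positive multiple of $w(G(t),d(t))$ with $b^\top Gb=1$. It is Lipschitz, because the columns of $G(t)^{1/2}$ form a smooth loop of non-stationary profiles.

For the rest of this appendix, write
$$c(t)=G(t)b(t),\qquad \theta(t)=1\Big/\sum_ib_i(t),\qquad \theta_0=\tfrac12\min_t\theta(t).$$
Then
$$|c_i|\le1,\qquad \sum_ib_ic_i=1,\qquad \sum_ib_i(\theta-c_i)=0,\qquad \max_ic_i\ge\theta\ge2\theta_0.\tag{2}$$
Moreover, $c_i<0$ on $I_i$, and every $c_j$ is positive on every $H_i$.

### A.2 Loss values along the loop

Let $\kappa(t,s)=\langle\dot y(t),y(s)-y(t)\rangle$.

**Lemma 1.** *There are Lipschitz functions $\lambda_i\ge1$ and functions $f_i:\mathbb T\to\mathbb R$ with $f_i'=-\lambda_ic_i$ such that $\kappa(t,s)>0$ whenever $s\ne t$ and $f_i(s)\le f_i(t)$ for all $i$.*

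*Proof.* For an open arc $J$, let $S(J)=\{j:R_j\cap J=\emptyset\}$. We claim that there is $\gamma_0>0$ with
$$\sum_{j\in S(J)}\int_J(c_j)_+^2\ge\gamma_0|J|\qquad\text{whenever }S(J)\neq\emptyset.\tag{3}$$
There are three cases.

- If $J$ meets no reset, the claim follows from $\max_jc_j\ge2\theta_0$.
- If $J$ meets only $R_i$, then $|J\cap I_i|\ge\min\{|J|,\operatorname{dist}(R_i,\partial I_i)\}$. On $I_i$ we have $c_i<0$, so $\max_{j\ne i}c_j\ge2\theta_0$ there.
- If $J$ meets at least two resets, it contains some $H_k$, on which every $c_j$ is positive.

Since $|J|\le2\pi$, this proves (3).

Choose $P>N/\gamma_0$ so large that $\int_{\mathbb T}\big(c_j+P(c_j)_+^2\big)>0$ for all $j$. Set
$$\lambda_j=1+P(c_j)_++\beta_j,$$
where $\beta_j\ge0$ is a smooth bump supported in $R_j$. Because $c_j<0$ on $R_j$, we can scale $\beta_j$ so that $\int_{\mathbb T}\lambda_jc_j=0$. Then $-\lambda_jc_j$ has a periodic primitive $f_j$.

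Suppose $s\ne t$ and $f_j(s)\le f_j(t)$ for all $j$, and let $J=(s,t)$. If $S(J)$ were nonempty, (3) would give
$$\sum_{j\in S(J)}\big(f_j(s)-f_j(t)\big)\ge(P\gamma_0-N)|J|>0,$$
a contradiction. Hence $J$ meets every reset, and the complementary arc $[t,s]$ contains no whole reset.

Choose $i$ with $t\in(t_i,t_{i+1}]$. Then $s\in(t,t_{i+1}')$. If $t$ were at or beyond the start of $I_{i+1}$, we would have $[t,s]\subset I_{i+1}$ and $f_{i+1}(s)>f_{i+1}(t)$. So $y(t)$ lies on the straight edge, moves toward $p_{i+1}$, and is at distance more than $\rho$ from it. The point $y(s)$ is either further along this edge or within $\rho/2$ of $p_{i+1}$. In both cases $\kappa(t,s)>0$. ∎

Define the closed sets $Z_i=\{(t,s):f_i(s)\le f_i(t)\}$. Let $\tau\in(-\pi,\pi]$ represent $s-t$, and put $\omega=\sin^2(\tau/2)$, so that $\tau^2/\pi^2\le\omega\le\tau^2/4$. In formulas involving both $t$ and $s$, a function on $\mathbb T$ written without its argument is evaluated at $t$.

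Let $C_0>0$ be a common Lipschitz constant of the $f_i'$. On $Z_i$ we have $0\ge-\lambda_ic_i\tau-C_0\tau^2/2$. Since $\lambda_i\ge1$, it follows that
$$-c_i\tau\le\tfrac12C_0\tau^2\qquad\text{and}\qquad -c_i\tau\le-|c_i\tau|+C_0\tau^2\qquad\text{on }Z_i.\tag{4}$$

### A.3 Splitting the velocity among the tasks

For $D\ge1$, let $e(t)=(\cos kt,\sin kt)_{k=1}^D\in\mathbb R^{2D}$. Both $\|e\|=\sqrt D$ and $\|\dot e\|$ are constant.

**Lemma 2.** *There are $D\ge1$, $\eta>0$ and Lipschitz maps $r_i:\mathbb T\to\mathbb R^{2D}$ such that $\sum_ib_ir_i=0$, $\langle r_i,\dot e\rangle=0$, and*
$$-c_i\kappa+\langle r_i,e(s)-e(t)\rangle\le-\eta\big(|c_i\tau|+\tau^2\big)\qquad\text{on }Z_i.\tag{5}$$

*Proof.* We first find Lipschitz functions $q_i(t,s)$ and $\eta>0$ with
$$\sum_ib_iq_i=0\ \text{ on }\mathbb T^2,\qquad -c_i\kappa-q_i\omega\le-2\eta\big(|c_i\tau|+\tau^2\big)\ \text{ on }Z_i.\tag{6}$$
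These conditions are pointwise convex in $(q_i)$. By compactness and a smooth partition of unity, it suffices to solve them near each point of $\mathbb T^2$.

*Near the diagonal.* Here $\kappa/\tau$ lies between positive constants $k_-$ and $k_+$. By (4),
$$-c_i\kappa\le-k_-|c_i\tau|+k_+C_0\tau^2\qquad\text{on }Z_i.$$
Take $q_i=B(\theta-c_i)$ with $B=\pi^2(k_+C_0+1)/\theta_0$. The linear constraint holds by (2). If $c_i\le\theta_0$, then $q_i\omega\ge(k_+C_0+1)\tau^2$, which gives the inequality. If $c_i>\theta_0$, half of the term $-k_-|c_i\tau|$ absorbs all the quadratic terms on a sufficiently thin strip.

*Near an off-diagonal point outside some $Z_j$.* Use a neighborhood that misses $Z_j$ and on which $\omega$ is bounded away from zero. Let $q_i$ be a large constant for $i\ne j$, and put $q_j=-\sum_{i\ne j}b_iq_i/b_j$.

*Near an off-diagonal point of $\bigcap_jZ_j$.* By Lemma 1, $\kappa$ has a positive lower bound nearby. Take $q_i=(\theta-c_i)\kappa/\omega$. The linear constraint holds by (2), and $-c_i\kappa-q_i\omega=-\theta\kappa$.

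This proves (6). Now replace each $q_i(t,\cdot)$ by its Fejér mean of degree $D-1$. The linear constraint is preserved. The means converge uniformly in $(t,s)$, so for large $D$ the inequality holds with $\eta$ in place of $2\eta$.

The function $s\mapsto-q_i(t,s)\,\omega$ is now a trigonometric polynomial of degree at most $D$. Its coefficients are Lipschitz in $t$, and it vanishes together with its derivative at $s=t$. Let $r_i(t)$ be its vector of nonconstant coefficients. Then the polynomial equals $\langle r_i,e(s)-e(t)\rangle$, and all three claims follow. ∎

### A.4 Restoring the angles

**Lemma 3.** *There are a smooth embedding $x:\mathbb T\to\mathbb R^n$, points $x^{*,i}$, and Lipschitz unit vectors $u_i(t)$ such that, with $g_i=\lambda_iu_i/\|\dot x\|$:*

- *(a) the profile $u(t)$ has Gram matrix $G(t)$, and $\|x(t)-x^{*,i}\|=d_i(t)$, $\ \sum_ib_iu_i=-\dot x/\|\dot x\|$, $\ \langle g_i,\dot x\rangle=f_i'$;*
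- *(b) $\langle g_i(t),x(s)-x(t)\rangle<0$ for $(t,s)\in Z_i$ with $s\ne t$;*
- *(c) $\langle g_i(t),x^{*,i}-x(t)\rangle<0$ for all $t$;*
- *(d) $\langle g_i,\ddot x\rangle<-C_0$ wherever $f_i'=0$.*

*Proof.* We choose constants $\varepsilon,B',M,m$, in this order. Fix $\varepsilon>0$ with $\varepsilon^2D\le\delta^2/2$ and $\varepsilon^2\|\dot e\|^2\le\eta/2$. The integer $m\ge2$ will always satisfy $2M^2/m\le\delta^2/2$.

*The oscillation.* The function $(1-\omega)^m=\cos^{2m}(\tau/2)$ is a cosine polynomial with positive coefficients. Hence there is a trigonometric curve $z:\mathbb T\to\mathbb R^{2m+1}$ with
$$\langle z(t),z(s)\rangle=\frac{2M^2}{m}(1-\omega)^m.$$
This identity and its derivatives give
$$\|z\|^2=\frac{2M^2}m,\qquad\|\dot z\|=M,\qquad\langle z,\ddot z\rangle=-M^2,$$
$$\langle\dot z(t),z(s)-z(t)\rangle=M^2(1-\omega)^{m-1}\sin\tau.$$
Put $\psi=-\langle z(t),z(s)-z(t)\rangle=\frac{2M^2}m\big(1-(1-\omega)^m\big)$. Then
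$$2M^2\omega(1-\omega)^{m-1}\le\psi\le2M^2\min\{\omega,1/m\}\le M^2|\tau|/\sqrt m.\tag{7}$$

*The curve.* Let $\mathbf e_i$ be the standard basis of $\mathbb R^N$. Put $\mu_i=3C_0(\theta-c_i)/\theta_0$, and define the constant $\varrho\ge0$ by $\varrho^2+\varepsilon^2D+2M^2/m=\delta^2$. In
$$\mathbb R^n=\mathbb R^N\times\mathbb R^{2D}\times\mathbb R^{2m+1}\times\mathbb R\times\mathbb R^N\times\mathbb R^N,$$
set
$$\begin{aligned}
x&=(y,\ \varepsilon e,\ z,\ \varrho,\ 0,\ 0),\\
x^{*,i}&=(a_i,\ 0,\ 0,\ 0,\ \delta\mathbf e_i,\ 0),\\
v_i&=(0,\ r_i/\varepsilon,\ \mu_iz,\ 0,\ B'(\theta b-\mathbf e_i),\ 0).
\end{aligned}$$
The block $\varepsilon e$ makes $x$ an embedding, and $\|x-x^{*,i}\|=d_i$. Lemma 2 and (2) give $v_i\perp\dot x$ and $\sum_ib_iv_i=0$. We take
$$u_i=\frac{-c_i\dot x+v_i}{\|\dot x\|}+(0,0,0,0,0,Q\mathbf e_i),\tag{8}$$
where the matrix $Q(t)$ is chosen below. It plays no role in (b), (c) or (d).

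*Property (c).* We compute
$$\|\dot x\|\langle u_i,x^{*,i}-x\rangle=-c_i\langle\dot y,a_i-y\rangle-\langle r_i,e\rangle-\mu_i\|z\|^2-B'\delta(1-\theta b_i).$$
The first three terms are bounded independently of $B'$, $M$ and $m$. Since $N\ge2$ and $b>0$, the function $1-\theta b_i$ has a positive minimum. Fix $B'$ large enough to make the sum negative.

*Property (a).* The $v_i$ are now bounded independently of $M$ and $m$, while $\|\dot x\|\ge M$. So the matrix $E_{ij}=\langle v_i,v_j\rangle/\|\dot x\|^2$ is $O(M^{-2})$, and $Eb=0$.

By the Cauchy–Schwarz inequality for the inner product $G$, the matrix $G-cc^\top$ is positive semidefinite with kernel $\mathbb Rb$. For large $M$, the matrix $G-cc^\top-E$ therefore annihilates $b$ and is uniformly positive definite on $b^\perp$. Let $Q$ be its positive semidefinite square root. Then $Qb=0$. Also $Q$ is Lipschitz, because
$$Q=(G-cc^\top-E+\Pi_b)^{1/2}-\Pi_b,$$
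where $\Pi_b$ is the orthogonal projection onto $\mathbb Rb$ and the matrix under the root is uniformly positive definite.

The vectors (8) have Gram matrix $cc^\top+E+Q^2=G$. The remaining identities in (a) follow from (2) and (8).

*Property (d).* Where $f_i'=0$ we have $c_i=0$, and
$$\langle g_i,\ddot x\rangle=\lambda_i\,\frac{\langle r_i,\ddot e\rangle-\mu_iM^2}{\|\dot y\|^2+\varepsilon^2\|\dot e\|^2+M^2}.$$
As $M\to\infty$, this tends uniformly to $-\lambda_i\mu_i\le-6C_0$. Fix $M$ large enough for both (a) and (d).

*Property (b).* The quantity $\|\dot x\|\langle u_i,x(s)-x(t)\rangle$ is the sum of the left side of (5) and the two terms
$$X_1=-c_i\varepsilon^2\langle\dot e,e(s)-e(t)\rangle,\qquad X_2=-c_iM^2(1-\omega)^{m-1}\sin\tau-\mu_i\psi .$$
Our choice of $\varepsilon$ gives $X_1\le\frac\eta2|c_i\tau|$. On $Z_i$, we use $0\le\sin\tau/\tau\le1$, then (4), then (7), to get
$$-c_iM^2(1-\omega)^{m-1}\sin\tau\le\tfrac12C_0\pi^2M^2\omega(1-\omega)^{m-1}\le3C_0\psi.$$
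Moreover, $3C_0-\mu_i=3C_0(\theta_0-\theta+c_i)/\theta_0\le3C_0|c_i|/\theta_0$. By (7),
$$X_2\le\frac{3C_0M^2}{\theta_0\sqrt m}\,|c_i\tau|,$$
which is at most $\frac\eta2|c_i\tau|$ for large $m$. The whole sum is then at most $-\eta\tau^2$ on $Z_i$. ∎

### A.5 Strongly convex losses

Let $\Gamma=x(\mathbb T)$.

**Lemma 4.** *For each $i$ there is a strongly convex loss $\ell^i$ with Lipschitz gradient whose minimizer is $x^{*,i}$ and whose normalized gradient at $x(t)$ is $u_i(t)$.*

*Proof.* Drop the index $i$. For $L>0$, define
$$F_L(t,s)=\frac{\exp\big(L(f(s)-f(t))\big)-1}{L}-\langle g(t),x(s)-x(t)\rangle .$$
By convexity of the exponential, $F_L$ is nondecreasing in $L$. Since $f'=\langle g,\dot x\rangle$ is $C_0$-Lipschitz, Taylor expansion gives
$$F_L\ge\tfrac12\big(Lf'(t)^2-C_0-\langle g,\ddot x\rangle\big)\tau^2-O_L(|\tau|^3).$$
By (d) and compactness, there is $L_1$ for which the bracket is positive at every $t$. Hence there are $\eta_1,\tau_1>0$ such that $F_L\ge\eta_1\tau^2$ whenever $|\tau|<\tau_1$ and $L\ge L_1$.

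Now consider the compact set $|\tau|\ge\tau_1$. If $f(s)>f(t)$, then $F_L\to\infty$ as $L\to\infty$. Otherwise $F_L\to-\langle g(t),x(s)-x(t)\rangle$, which is positive by (b). The increasing open sets $\{F_L>0\}$ thus cover this compact set, so one of them contains it.

Fix such an $L\ge L_1$. By (c), we may enlarge it so that $L\langle g,x^*-x\rangle<-1$ on $\mathbb T$. On $K=\Gamma\cup\{x^*\}$, prescribe
$$\phi(x(t))=\exp(Lf(t)),\qquad\xi(x(t))=L\exp(Lf(t))\,g(t),\qquad\phi(x^*)=0,\qquad\xi(x^*)=0.$$
For $p=x(t)$ and $q=x(s)$, the gap $\phi(q)-\phi(p)-\langle\xi(p),q-p\rangle$ equals $L\exp(Lf(t))F_L(t,s)$. When exactly one of $p,q$ is $x^*$, the gap has a positive lower bound. So there is $\varsigma>0$ such that the gap is at least $2\varsigma\|q-p\|^2$ on $K\times K$.

The modified data $\phi(p)-\varsigma\|p\|^2$ and $\xi(p)-2\varsigma p$ have gap at least $\varsigma\|q-p\|^2$. Since $\xi$ is Lipschitz on $K$, they satisfy the hypothesis of the extension theorem for large $H$. Extend them and add back $\varsigma\|\cdot\|^2$. ∎

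By (a), the vector $-h(x(t))$ in this game is a positive multiple of $\dot x(t)$. Thus $\Gamma$ is a periodic orbit. The gradients along it are linearly independent, so it has a neighborhood without Pareto stationary points.

### A.6 Making the cycle attract

Every point in a small tube around $\Gamma$ can be written uniquely as $x(t)+\nu$ with $\nu\perp\dot x(t)$, and $t,\nu$ are smooth functions of the point. Pick $t_*\in\operatorname{int}H_1$, and multiply each loss by a constant so that $\|\nabla\ell^i(x(t_*))\|=1$.

Let $\chi:\mathbb R^n\to[0,1]$ be smooth, with $\chi(x(t_*))=1$ and support in a small ball inside the tube. Take the ball to miss the preferred states, and to meet $\Gamma$ only where $t\in H_1$ and every $\|\nabla\ell^i\|$ lies in $[1/2,2]$. Write $\chi(t)=\chi(x(t))$. For $\Lambda,\zeta>0$, add to every loss the smooth, compactly supported function
$$\Theta=\Lambda\chi\varphi,\qquad\varphi=\zeta(S-\zeta),\qquad S=\sqrt{\zeta^2+\|\nu\|^2}.$$

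**Convexity is preserved.** We have $0\le\varphi\le\zeta\|\nu\|$ and $\nabla\varphi=\zeta\nu/S$. The Jacobian of $\nu$ is $\Pi+O(\|\nu\|)$, where $\Pi$ projects onto $\dot x(t)^\perp$. Since $\Pi\succeq\nu\nu^\top/S^2$,
$$\nabla^2\varphi=\frac\zeta S\Big(\Pi+O(\|\nu\|)-\frac{\nu\nu^\top}{S^2}\Big)\succeq-O(\zeta)I.$$
Hence $\nabla^2\Theta\succeq-O(\Lambda\zeta)I$. For each $\Lambda$, fix $\zeta$ so small that the new game is strongly convex. Its preferred states and its gradients on $\Gamma$ are unchanged.

**The transverse estimate.** From now on, the constants in $O(\cdot)$ are independent of $\Lambda$, while the tube on which the estimates hold may shrink with $\Lambda$. Let $u_i,w_i$ be the normalized gradients and the rule's weights at $x(t)$, and let $\tilde u_i,\tilde w_i$ be those at $x(t)+\nu$. The gradient of $\Theta$ equals $\Lambda\chi(t)\nu$ up to terms quadratic in $\nu$, so
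$$\tilde u_i-u_i=\frac{\Lambda\chi(t)}{\|\nabla\ell^i(x(t))\|}\big(\nu-\langle\nu,u_i\rangle u_i\big)+O(\|\nu\|).\tag{9}$$
Because $\nu\perp\sum_iw_iu_i$,
$$\langle\nu,h(x(t)+\nu)\rangle=\sum_i\tilde w_i\langle\nu,\tilde u_i-u_i\rangle+\sum_i(\tilde w_i-w_i)\langle\nu,u_i\rangle .$$

If $\chi(t)=0$, both sums are $O(\|\nu\|^2)$ by (9) and Assumption 1. If $\chi(t)>0$, then $G(t)=G^0$. Each $u_i$ is then within $\sigma$ of the weighted mean of the $u_j$, and this mean is orthogonal to $\nu$. So $|\langle\nu,u_i\rangle|\le\sigma\|\nu\|$. By (1) and (9), up to $O(\|\nu\|^2)$, the two sums are at least
$$\tfrac12(1-\sigma^2)m_0\Lambda\chi(t)\|\nu\|^2\qquad\text{and}\qquad-2L_0\sigma\Lambda\chi(t)\|\nu\|^2,$$
respectively. Our choice of $\sigma$ gives, in both cases,
$$\langle\nu,h(x(t)+\nu)\rangle\ge\big(\tfrac14m_0\Lambda\chi(t)-C_1\big)\|\nu\|^2,\tag{10}$$
with $C_1\geq0$ independent of $\Lambda$.

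**A Lyapunov function.** On a thin tube, the phase speed $-\langle\nabla t,h\rangle$ lies between positive constants $v_-$ and $v_+$. They can be chosen independently of $\Lambda$, because $h$ is unchanged on $\Gamma$. Put
$$\vartheta(t)=\frac{2C_1}{v_-}-\frac{m_0\Lambda\chi(t)}{2v_+}.$$
By (10), the derivative of $\log\|\nu\|^2$ along the flow is at most $\vartheta(t)$ times the phase speed. Fix $\Lambda$ so that $\vartheta$ has mean $-1$ over $\mathbb T$. Then
$$W=\|\nu\|^2\exp\Big(-\int_0^t(\vartheta+1)\Big)$$
is well defined and smooth on the tube. It is comparable to $\|\nu\|^2$ and satisfies $\langle\nabla W,h\rangle\ge v_-W$. Hence $\Gamma$ attracts exponentially.

**The iterates.** Choose $W_0>0$ so small that $\mathcal T=\{W\le W_0\}$ is a compact subset of the tube on which the gradients are linearly independent. By Taylor's theorem there is $C_2$ such that
$$W(p-\alpha h')\le(1-v_-\alpha)W(p)+C_2\alpha(\alpha+\iota)\tag{11}$$
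for all $p\in\mathcal T$, all sufficiently small $\alpha>0$, and all vectors $h'$ with $\|h'-h(p)\|\le\iota\le1$.

Take $\bar\alpha\le1/v_-$ and $\iota>0$ small enough that (11) applies and $C_2(\bar\alpha+\iota)\le v_-W_0$. Then steps of size at most $\bar\alpha$ preserve $\mathcal T$, which proves part 1. For the unperturbed iterates, (11) holds with $\iota=0$. Robbins–Monro steps then give $W(x_k)\to0$, which completes part 2.

Small changes of the gradients and preferred states keep the gradients independent on $\mathcal T$, and change $h$ there by at most $\iota$. So part 1 persists. Convolution with a narrow, smooth, compactly supported probability density is such a change. It preserves strong convexity and the Lipschitz constant of the gradient, changes the gradient uniformly little, and therefore moves the minimizer little. This proves part 3. ∎

## B Proofs of Theorems 2 and 3

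*Proof of Theorem 2.* Suppose a bounded infinite sequence of iterates has no Pareto stationary cluster point. The Pareto stationary set is closed, so a tail of the sequence lies in a compact set $K$ disjoint from it. On $K$ the gradients and distances are nonzero, and $h$ is continuous and nonzero.

The function $\sum_{i\in V}\langle\nabla\ell^i,h\rangle=\sum_{i\in V}\|\nabla\ell^i\|c_i$ is nonnegative on $K$. Under hypothesis 2 it is positive. Under hypothesis 1, consider a point where it vanishes. The identity $\sum_iw_ic_i=\|h\|^2>0$ shows that there is a task $j\notin V$, necessarily unique, and that $c_j>0$ there.

In either case, compactness gives $\Lambda,\gamma_1>0$ such that
$$\Phi=\Lambda\sum_{i\in V}\ell^i+\sum_{i\notin V}\ell^i\qquad\text{satisfies}\qquad\langle\nabla\Phi,h\rangle\ge\gamma_1\ \text{ on }K.$$
Since $\alpha_k\to0$ and $\nabla\Phi$ is uniformly continuous near $K$, we have $\Phi(x_{k+1})\le\Phi(x_k)-\gamma_1\alpha_k/2$ for large $k$. Then $\Phi(x_k)\to-\infty$, which is impossible on $K$. ∎

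*Proof of Theorem 3.* Clearly $\mathcal C\subseteq\mathcal C_{\rm sc}$, and by Theorem 1 every rule in $\mathcal C_{\rm sc}$ has the veto property.

For $N=2$, the veto property gives hypothesis 1 of Theorem 2 in every game. This proves part 1.

For a symmetric distance-free rule, a veto of one task at one arrangement gives every task a veto at every arrangement. The veto property is thus equivalent to being non-conflicting, and hypothesis 1 again applies. This proves part 2.

For part 3, a failure of the veto property is witnessed by $N$ strict inequalities at $N$ pairs $(G,d)$. These inequalities hold for all late terms of any sequence of rules converging pointwise to the given rule. By Theorem 1, those terms are outside $\mathcal C_{\rm sc}$.

Conversely, let $w$ have the veto property. Define
$$w^+(G)=\int\Big(\min_i(G\beta)_i\Big)_+\,\beta\;d\beta,$$
where the integral is over the probability simplex. This map is Lipschitz and nonnegative, and $Gw^+\ge0$. For a non-stationary profile, the point $\bar u$ of least norm in its convex hull satisfies $\langle u_i,\bar u\rangle\ge\|\bar u\|^2>0$ for all $i$. So $\min_i(G\beta)_i>0$ on a nonempty open subset of the simplex, and every coordinate of $Gw^+$ is positive.

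The rules $w+w^+/k$ therefore satisfy Assumption 1 and hypothesis 2 of Theorem 2 in every game. They lie in $\mathcal C$ and converge uniformly to $w$ as $k\to\infty$. ∎

## C Proofs of the corollaries

*Proof of Corollary 1.* By Theorem 1, some task $i$ has a veto at the arrangement $A$ of the game. Along the flow, the derivative of $\ell^i$ is $-\|\nabla\ell^i\|c_i\le0$, which proves part 1.

In the setting of part 2, we get $\ell^i(x^\dagger)\le\ell^i(x)$ for a dense set of $x$. By continuity this holds for all $x$.

For part 3, suppose the preferred states are pairwise equidistant. Every permutation of $A$ is then induced by an isometry of $\mathbb R^N$, so $\mathcal D(A)$ is invariant under permutations. In this case, and also when the rule is distance-free, symmetry gives every task a veto at $A$. At a point as in the statement,
$$0=\sum_i\beta_i\langle\nabla\ell^i,h\rangle=\sum_i\beta_i\|\nabla\ell^i\|c_i .$$
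Since $c\ge0$, this forces $c=0$, and so $\|h\|^2=\sum_iw_ic_i=0$. ∎

*Proof of Corollary 2.* DiBS-MTL has weights
$$w_i=\gamma\sum_{t<T}\|\Delta_t+\epsilon u_i\|\ge\gamma\epsilon.$$
They are Lipschitz in $u$, depend only on $G$, and are symmetric. For $N=2$, symmetry gives $w_1=w_2$ and $c_1=c_2=w_1(1+G_{12})\ge0$. Theorem 3 then gives convergence on all games.

For $N\ge3$, take a unit vector $v$ and the profile $u_1=-v$, $u_2=\dots=u_N=v$. Then $\Delta_t=-s_tv$, and as long as $s_t\in[0,\epsilon]$,
$$s_{t+1}=(1-\gamma N)s_t+\gamma(N-2)\epsilon .$$
By induction, $s_t=(1-2/N)\,\epsilon\,\big(1-(1-\gamma N)^t\big)\in[0,\epsilon]$. Hence $c_1=-s_T<0$, and by symmetry no task has a veto. This proves part 1.

On the same profile, a non-conflicting update lies in $\mathbb Rv$ and has nonnegative inner product with both $v$ and $-v$, so it vanishes. Adding $\eta\sum_iu_i$ gives $c_1=-\eta(N-2)<0$. By symmetry no task has a veto, which proves part 2.

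For DiBS, take an arrangement of distinct points and fix a task $i$. Choose $p$ close to $a_i$, and a profile with $u_j=-u_i$ for all $j\ne i$. Then $c_i=d_i-\sum_{j\ne i}d_j<0$. No task has a veto at this arrangement, which proves part 3. ∎
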